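\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\avg}[2]{\left\langle #1\right\rangle_{#2}}
\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\title{\LARGE\bf Size-Independent RMS Accuracy of Vision-Based Relative Attitude Tracking in Solid Formations with Six Long-Range Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relative attitude tracking system is constructed for $n$ spacecraft that hold fixed, unknown positions and evenly fill a ball-like region. Each spacecraft measures its angular velocity and the lines-of-sight to all spacecraft within a sufficiently large fixed range. Four widely spread spacecraft also observe one another. Every measurement may carry an arbitrary error of size $\delta$, below a threshold independent of $n$. It is shown that, from any initial attitudes, the relative attitude error is brought to $O(\delta)$ in root mean square over all pairs, and to $O(\min\{1,\delta\log n\})$ for every pair. Both orders are optimal in the worst case. If the long-range links are removed, or if the lines-of-sight are replaced by equally accurate relative attitude measurements, every controller has a worst-case error of order at least $\min\{1,\delta n^{1/3}\}$. The feedback is decentralized after one centralized calibration, which needs no initial guess and takes time polynomial in $n$ and $1/\delta$.
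\end{abstract}

\section{Introduction}

Spacecraft in formation can obtain their relative attitudes by looking at each other, since the lines-of-sight (LOS) along a triangle determine the rotation between two of its vertices~\cite{And09,Lee12}. Wu and Lee~\cite{WuLee12} used this to track relative attitude commands along a daisy chain. They gave two reasons for doing so: absolute attitude sensors are expensive, and errors accumulate when the outputs of several sensors are compared. Their analysis assumes exact measurements. With inexact ones, adding the errors along a chain gives a bound proportional to its length, whereas star trackers involve only two errors for any pair. This leaves open whether a large vision-based formation can be as accurate as one with a star tracker on every spacecraft.

Related results fall into two groups. The first extends LOS-based estimation to other networks, through leader-follower structures~\cite{Tra22} or rigidity conditions~\cite{Mic21,Pre26}. It establishes observability and convergence for a given network, without error bounds that are uniform in its size. The second studies how errors scale. For linear relative measurements with independent zero-mean noise, the variance is an effective resistance, and it stays bounded in three dimensions~\cite{BarHes09}. That cancellation is not available for biases, which may be correlated across identical cameras and do not average out in time. Bounded errors have been treated for localization from ranges, with bounds that depend on the size of the network or on its configuration~\cite{JavMon13,Ari23}.

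This paper answers the question for \textit{solid} formations, which evenly fill a ball-like region. Suppose that positions are fixed, that short-range sensing is rich enough, and that four widely spread spacecraft see each other. For arbitrary small measurement errors of size $\delta$, the root-mean-square (RMS) tracking error is $O(\delta)$ for every $n$, which is the order obtained from $n$ star trackers. The largest error is $O(\delta\log n)$ (Proposition~\ref{prop:main}). These orders are optimal until the error saturates. An error of order $\min\{1,\delta n^{1/3}\}$ is unavoidable without the six long-range links, and also when the network supplies only relative attitudes (Proposition~\ref{prop:low}). Thus the LOS carry information that pairwise relative attitudes do not.

The reason is geometric. The LOS determine the shape of each neighborhood up to scale, so two formations with nearly the same measurements differ by a nearly conformal map. In three dimensions the conformal maps are the M\"obius maps, which have only three parameters beyond the similarities. The long-range links fix those three. The continuum principle is classical. John~\cite{Joh61} showed that small strain controls the mean oscillation of rotation, and Reshetnyak~\cite{Res94} proved that nearly conformal maps are close to M\"obius maps; see also~\cite{FarZho05}. To my knowledge, it has not been applied to LOS networks.

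Those theorems describe a nearly conformal map once it is given. They do not find one from noisy data, which is a nonconvex problem with order $n$ unknowns. Most of this paper is devoted to solving the resulting estimation problem in polynomial time, at a noise level that does not shrink with $n$. Overlapping patches are merged, as is common in localization~\cite{Cuc12}. Each merge multiplies the error by a constant, so it is followed by a stopping-time correction and a convex program that together restore the previous accuracy. The only rigidity estimate taken from the literature is a linear Korn inequality. No attempt is made to optimize the constants, the sensing range, or the degree of the polynomial.

\section{Problem Formulation}

\subsection{Formation Configuration and Measurements}

Let $\N=\{1,\ldots,n\}$. Spacecraft $i$ has position $p_i\in\Re^3$ and attitude $R_i\in\SO$. As in~\cite{WuLee12}, define
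\begin{align*}
s_{ij}=\frac{p_j-p_i}{|p_j-p_i|},\qquad b_{ij}=R_i^\T s_{ij},\qquad Q_{ij}=R_j^\T R_i .
\end{align*}
These are the inertial direction, the LOS in the $i$-th body frame, and the relative attitude. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the matrix 2-norm, and $\avg{f_i}{V}$ for the average over $i\in V$. The closed ball is $B(z,t)$. Fix $\kappa\geq1$ and $\rho\geq25\kappa^3$.

\begin{assump}\label{as:solid}
The positions are constant and lie in $\mathcal D=\Phi(B(0,L))$, where $L\geq\rho$ and $\Phi$ is a $\kappa$-bi-Lipschitz bijection of $\Re^3$. They are at least one unit apart, and each point of $\mathcal D$ is within $\kappa$ of one of them.
\end{assump}

\begin{assump}\label{as:nbr}
A symmetric neighbor relation is known. The neighbor set $\N_i$ contains every $j$ with $|p_j-p_i|\leq25\kappa^3$, including $i$, and no $j$ with $|p_j-p_i|>\rho$. The graph distance is denoted by $h(i,j)$.
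\end{assump}

\begin{assump}\label{as:beacon}
Four spacecraft are designated as \textit{beacons}. Their convex hull contains a ball of radius $L/\kappa$.
\end{assump}

\begin{assump}\label{as:meas}
Spacecraft $i$ measures its angular velocity $\Omega_i$. It measures $b_{ij}$ if $1\leq h(i,j)\leq2$, or if $i,j$ are distinct beacons. The measured values are piecewise continuous in time and satisfy
\begin{align*}
|\tilde b_{ij}-b_{ij}|\leq\delta,\qquad|\tilde\Omega_i-\Omega_i|\leq\delta .
\end{align*}
\end{assump}

The number of LOS per spacecraft is bounded independently of $n$, and only the six links between beacons are long. The controller knows $\kappa,\rho,\delta$. It does not know $\mathcal D$, any distance, or any position or attitude, including those of the beacons.

\subsection{Attitude Dynamics and Tracking Errors}

The attitude dynamics are
\begin{align}
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad\dot R_i=R_i\hat\Omega_i,\label{eqn:dyn}
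\end{align}
where $\hat xy=x\times y$. Commands are given by $Q^d_{ij}=(R^d_j)^\T R^d_i$, for smooth curves with $\dot R^d_i=R^d_i\hat\Omega^d_i$. Any mutually consistent commands have this form.

\begin{assump}\label{as:bound}
For a known constant $B^d$, the quantities $|\Omega_i^d(t)|$, $|\Omega_i(0)|$, $\|J_i\|$ and $\|J_i^{-1}\|$ are at most $B^d$. Each spacecraft knows its inertia matrix $J_i$.
\end{assump}

Accuracy is measured over all pairs, however distant:
\begin{align*}
E_{\rm rms}=\Big(\frac1{n^2}\sum_{i,j}\|Q_{ij}-Q^d_{ij}\|^2\Big)^{1/2},\qquad E_{\max}=\max_{i,j}\|Q_{ij}-Q_{ij}^d\|.
\end{align*}
Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\kappa,\rho$. In Proposition~\ref{prop:main} they also depend on $B^d$ and the gains. We write $a\asymp b$ for $cb\leq a\leq Cb$. Running time counts operations on real numbers, including elementary functions and $3\times3$ singular value decompositions.

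\subsection{Patches and Cells}\label{sec:patch}

The \textit{patch} with center $o$ and radius $r$ is $P(o,r)=\{i\,|\,h(o,i)\leq r\}$. Let $r_*$ be the least power of two that is at least the graph diameter. A tetrahedron is \textit{fat of size $r$} if its edges are at most $Cr$ and its volume is at least $cr^3$. For $z\in\mathcal D$, put
\begin{align*}
U(z,t)=\Phi\big(B(0,L)\cap B(\Phi^{-1}z,t)\big).
\end{align*}
This set lies in $B(z,\kappa t)$. It contains $\mathcal D\cap B(z,t/\kappa)$ and a ball of radius $\min\{t,2L\}/(2\kappa)$.

By following the image of a segment under $\Phi$ in unit steps, we obtain
\begin{align}
|p_i-p_j|/\rho\leq h(i,j)\leq2\kappa^2|p_i-p_j|.\label{eqn:hop}
\end{align}
A ball in $\mathcal D$ of radius $t\geq10\kappa$ contains four spacecraft forming a fat tetrahedron of size $t$. Together with volume counting, this gives $n\asymp L^3$ and $r_*\asymp L$. It also shows that a patch of radius $1\leq r\leq Cr_*$ has $\asymp r^3$ members and contains a fat tetrahedron of size $r$. Finally, if $|p_i-p_j|\leq4\kappa$, then $\N_i\cap\N_j$ contains a fat tetrahedron of size one, located in $U(p_i,20\kappa^2)$.

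We use Christ's nested partitions of $(\N,h)$, which are built greedily from maximal separated subsets~\cite{Chr90}. Their parts are called \textit{cells}. Level zero consists of singletons. For a constant $\beta>1$ and $\beta^k\leq r_*$, each cell of level $k$ has diameter at most $C\beta^k$ and at least $c\beta^{3k}$ members. In particular, each cell holds a fixed fraction of its parent.

For $P=P(o,r)$ and vectors $w_i$ defined on $P(o,r+1)$, let
\begin{align*}
|\nabla w|_i=\max_{j\in\N_i}|w_j-w_i|,\qquad\|w\|_P=\frac1r\max_i|w_i|+\avg{|\nabla w|_i}{P}.
\end{align*}

\subsection{M\"obius Maps}

Let $\G=\{\lambda R\,|\,\lambda>0,\ R\in\SO\}$, with Lie algebra $\g=\{\alpha I+\hat\omega\}$ and bi-invariant metric
\begin{align*}
d(\lambda R,\lambda'R')=|\log(\lambda/\lambda')|+\|R-R'\|.
\end{align*}
For matrices of norm $\asymp1$, we have $d(A,A')\asymp\|A-A'\|$. All similarities and M\"obius maps below preserve orientation. Let $\iota(x)=x/|x|^2$ and
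\begin{align*}
K_a(x)=\iota(\iota(x)-a)=\frac{x-|x|^2a}{1-2a\cdot x+|a|^2|x|^2}.
\end{align*}
A M\"obius map that is finite at $z$ has the form $F(x)=F(z)+GK_a(x-z)$ with $G\in\G$, and its derivative takes values in $\G$. We have
\begin{gather}
K_aK_{a'}=K_{a+a'},\qquad K_aG=GK_{G^\T a},\label{eqn:law}\\
|F(x)-F(y)|^2=\|DF(x)\|\,\|DF(y)\|\,|x-y|^2.\label{eqn:dist}
\end{gather}
Unless $F$ is a similarity, $DF$ is homogeneous of degree $-2$ about the \textit{pole} $F^{-1}(\infty)$, and $\|DF\|$ depends only on the distance to it. Call $F$ \textit{regular} on a set if $\|DF\|\asymp1$ there. Compositions and inverses of regular maps are regular.

\begin{prop}\label{prop:mob}
Let $X\subset\Re^3$ have diameter $\asymp r$. The following properties hold.
\begin{enumerate}
\item[(i)] If $F$ is regular on $X$, its pole is at least $cr$ away from $X$. On a $cr$-neighborhood of $X$, with a smaller $c$, $F$ is bi-Lipschitz and $DF$ is $C/r$-Lipschitz. Conversely, if the pole is at least $cr$ away, a scalar multiple of $F$ is regular on $X$.
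\item[(ii)] Let $X=\{x_i\,|\,i\in P(o,r+1)\}$ with $|\nabla x|_i\leq C$ on $P=P(o,r)$. If $F$ is regular on $X$ and $\|w\|_P\leq c$, then $\|F(x+w)-F(x)\|_P\leq C\|w\|_P$.
\item[(iii)] Suppose that a M\"obius map $Z$ moves each vertex of a fat tetrahedron of size $r$ by at most $\epsilon r$, with $\epsilon$ small. Then, within distance $Cr$ of the tetrahedron,
\begin{align*}
r^{-1}|Z(x)-x|+\|DZ-I\|+r\|D^2Z\|\leq C\epsilon .
\end{align*}
\end{enumerate}
\end{prop}

\begin{proof}
For a regular map, the distances from the points of $X$ to the pole are comparable, and the largest is at least half of the diameter. The rest of (i) follows from homogeneity and \refeqn{dist}.

Write $F(x_i+w_i)-F(x_i)=\Gamma_iw_i$, where $\Gamma_i=\int_0^1DF(x_i+tw_i)\,dt$. For neighbors, (i) gives $\|\Gamma_j-\Gamma_i\|\leq C(1+|w_j-w_i|)/r$. Hence $|\Gamma_jw_j-\Gamma_iw_i|\leq C|w_j-w_i|+C|w_i|/r$, which shows (ii).

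For (iii), scale to $r=1$, let the vertices be $0,z_1,z_2,z_3$, and write $Z=Z(0)+GK_a$. Since $\iota(Z(z_k)-Z(0))=G^{-\T}(\iota(z_k)-a)$, the similarity $y\mapsto G^{-\T}(y-a)$ moves the three points $\iota(z_k)$ by $O(\epsilon)$. These points are bounded and their determinant is bounded away from zero, so they form a triangle of area at least $c$. Two of its sides and their cross product give $\|G-I\|\leq C\epsilon$. Then $|a|\leq C\epsilon$, and the formula for $K_a$ yields (iii).
\end{proof}

Two known inequalities are used. First, let $U\subset\Re^3$ be a $C$-bi-Lipschitz image of a convex body whose diameter and inradius are $\asymp r$. Its interior is a John domain with a bounded constant. The \textit{trace-free Korn inequality}~\cite[Ch.~3]{Res94},~\cite{Lop18} states that for each $v\in W^{1,4}(U;\Re^3)$ there is a field
\begin{align}
k(x)=b+Hx+2(a\cdot x)x-|x|^2a,\quad H\in\g,\qquad\text{with}\quad\|D(v-k)\|_{L^4(U)}\leq C\|\mathrm{dist}(Dv,\g)\|_{L^4(U)}.\label{eqn:korn}
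\end{align}
The flow of $k$ consists of M\"obius maps. On such a set, Morrey's inequality reads $\mathrm{osc}_Uf\leq Cr^{1/4}\|Df\|_{L^4(U)}$.

Second, consider nested partitions of a finite set $V$, from $V$ down to singletons, in which each part holds a fixed fraction of its parent. If a real function $\theta$ has mean oscillation at most $\epsilon$ on every part, the dyadic \textit{John--Nirenberg inequality}~\cite{JohNir61} gives $\avg{\exp(|\theta_i-\avg{\theta}{V}|/(C\epsilon))}{V}\leq2$.

\section{Attitude Determination Within a Patch}\label{sec:local}

This section uses only the measurements at $t=0$, and $R_i$ stands for $R_i(0)$. We start with a single neighborhood, and then show how to double the radius of a reconstruction without losing accuracy. Throughout, $\delta$ and $\epsilon$ are below thresholds that depend only on $\kappa,\rho$.

\subsection{Local Shapes and Charts}

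\begin{prop}\label{prop:local}
There are matrices $A_i^*=\ell_iR_i$ with $1\leq\ell_i\leq\rho$ such that the following can be computed:
\begin{enumerate}
\item[(i)] vectors $y_{ij}$ with $p_j-p_i=A_i^*y_{ij}+O(\delta)$, for $j\in\N_i$;
\item[(ii)] the matrices $(A_j^*)^{-1}A_i^*$ for $j\in\N_i$, with error $O(\delta)$;
\item[(iii)] points $z_b=S(p_b)+O(\delta r_*)$ for the four beacons, where $S$ is a similarity with scale $\asymp1$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $k\in\N_i\setminus\{i\}$ and let $\ell_i=|p_k-p_i|$. All LOS within $\N_i$ are measured. For each $j\in\N_i\setminus\{i\}$, some $l\in\N_i$ is at least $c$ away from a plane through $p_i,p_j,p_k$. The triangles $ijl$ and $ikl$ then have all angles bounded away from $0$ and $\pi$, and an $l$ with this property can be recognized from the measured angles. The law of sines gives $|p_j-p_i|/\ell_i$ with error $O(\delta)$. Multiplying by $\tilde b_{ij}$, and setting $y_{ii}=0$, shows (i).

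The rotation $Q_{ij}$ maps $b_{ij}$ to $-b_{ji}$, and the direction of $b_{ij}\times b_{il}$ to that of $-b_{ji}\times b_{jl}$. These are the two constraints of~\cite{Lee12,WuLee12}, and they determine $Q_{ij}$ to $O(\delta)$. Also $\ell_i/\ell_j=|y_{ji}|/|y_{ij}|+O(\delta)$. This shows (ii). For (iii), apply the argument for (i) to the beacons and multiply by $r_*$.
\end{proof}

Let $r\leq2r_*$ be a power of two. An \textit{$\epsilon$-chart} on $P=P(o,r)$ is a list of known points $q_i$, $i\in P(o,r+1)$, such that
\begin{align*}
q_i=F(p_i+w_i),\qquad\|w\|_P\leq\epsilon,
\end{align*}
where $F$ is a M\"obius map whose pole is at least $\sigma r$ away from these $p_i$. Neither $F$ nor $w$ is known. The constant $\sigma=\sigma(\kappa,\rho)$ is fixed in Proposition~\ref{prop:merge}. Charts are translated and scaled so that $q_o=0$ and $\max|q_i|=r$, which makes $F$ regular. Restricting an $\epsilon$-chart to half of its radius gives a $C\epsilon$-chart.

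Several steps below ask for a bounded number of M\"obius maps that satisfy inequalities on chart points, with tolerance $\asymp\epsilon r$. In each case there is a regular solution with half of the tolerance. It has the form $b+GK_a$ with $|b|/r,\|G^{\pm1}\|,r|a|\leq C$, and it remains a solution when $(b/r,G,ra)$ is rounded to a grid of mesh $c\epsilon$. A \textit{grid search} over $\epsilon^{-C}$ candidates therefore finds a solution. The proofs apply to whichever solution is found.

\subsection{Merging and Alignment}

Let $\Lambda\geq8$ be a power of two depending only on $\kappa,\rho$. It is specified in the proof of Proposition~\ref{prop:improve}.

\begin{prop}\label{prop:merge}
The constant $\sigma$ can be chosen so that the following holds. Given $\epsilon$-charts on all patches of radius $r$, where $4\leq r\leq r_*$, one can compute points $\xi_i$ on $W=P(o,\Lambda r)$ with $|\xi_i-M(p_i)|\leq C\epsilon r$. Here $M$ is a M\"obius map that is regular on the positions of $W$, and its pole is at least $4\sigma r$ away from them.
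\end{prop}

\begin{proof}
Cover $W$ by a bounded number of patches $P(o_\alpha,r/4)$ with $o_\alpha\in W$. Let $q^\alpha=F_\alpha(z^\alpha)$, with $z^\alpha=p+w^\alpha$, be the chart on $P(o_\alpha,r)$. Search for M\"obius maps $N_\alpha$ such that $\xi^\alpha=N_\alpha(q^\alpha)$ satisfy
\begin{align}
|\xi_i^\alpha-\xi_i^{\alpha'}|\leq4\epsilon r,\qquad\frac{h(i,j)}{2\kappa^2}-4\epsilon r\leq|\xi_i^\alpha-\xi_j^\alpha|\leq\rho h(i,j)+4\epsilon r\label{eqn:test}
\end{align}
wherever they are defined. By \refeqn{hop}, $N_\alpha=F_\alpha^{-1}-p_o$ is a solution with half of the tolerance.

For any solution, put $M_\alpha=N_\alpha F_\alpha$. Each point of the patch belongs to a triple with mutual distances at least $cr$. Applying \refeqn{dist} and \refeqn{test} to its three pairs gives $\|DM_\alpha(z_i^\alpha)\|\asymp1$. So the pole of $M_\alpha$ is at least $c_0r$ away from the positions of the patch. The constant $c_0$ does not depend on $\sigma$, and we set $\sigma=c_0/8$.

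If $h(o_\alpha,o_{\alpha'})\leq r/2+1$, both charts contain $P(o_\alpha,r/4)$. By \refeqn{test} and Proposition~\ref{prop:mob}(i), $M_{\alpha'}^{-1}M_\alpha$ moves a fat tetrahedron of size $r$ by $O(\epsilon r)$. Such pairs connect all indices, because $W$ is connected. Let $M=M_1$. By Proposition~\ref{prop:mob}(iii), each $M^{-1}M_\alpha$ and its inverse move the points of $B(p_o,Cr)$ by $O(\epsilon r)$. Hence $M$ is regular on every patch, with its pole at least $c_0r/2$ away, and $\xi_i^\alpha=M(p_i)+O(\epsilon r)$. Take $\xi_i=\xi_i^\alpha$ for any patch containing $i$.
\end{proof}

Next, the M\"obius ambiguity is removed from all smaller charts. Their rotations may drift from one scale to the next, but the errors in the three remaining parameters form a geometric series.

\begin{prop}\label{prop:align}
Let $M$ be regular on the positions of $P(o,r+1)$, and put $x=M(p)$. Suppose that $\epsilon$-charts are given on $P(o,s)$ for $s=1,2,4,\ldots,r$, together with points $\xi_i$ satisfying $|\xi_i-x_i|\leq\epsilon r$ on $P(o,r)$. Then, for each $s$, one can compute points
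\begin{align}
\bar q_i^s=G^s(x_i-x_o+v_i^s),\qquad\|v^s\|_{P(o,s)}\leq C\epsilon,\label{eqn:align}
\end{align}
where $G^s\in\G$, $\|G^s\|\asymp1$, and $\|G^r-I\|\leq C\epsilon$.
\end{prop}

\begin{proof}
Translate so that $x_o=0$. By Proposition~\ref{prop:mob}(ii), the charts can be written as $q^s=F_s(x+w^s)$, with $F_s$ regular and $\|w^s\|_{P(o,s)}\leq C\epsilon$. Absorbing a translation into $F_s$, we may take $w_o^s=0$ and $F_s(0)=0$. Set $q^{2r}=\xi-\xi_o$ and $F_{2r}=\mathrm{id}$.

Search for M\"obius maps $T_s$ that fix the origin and satisfy $|T_s(q_i^s)-q_i^{2s}|\leq C\epsilon s$ on $P(o,s)$. One solution is $F_{2s}F_s^{-1}$. For any solution, $Z_s=F_{2s}^{-1}T_sF_s$ fixes the origin and moves a fat tetrahedron of size $s$ by $O(\epsilon s)$. By Proposition~\ref{prop:mob}(iii), $Z_s=G_sK_{a_s}$ with $\|G_s-I\|+s|a_s|\leq C\epsilon$. From \refeqn{law},
\begin{align*}
T_rT_{r/2}\cdots T_sF_s=Z_rZ_{r/2}\cdots Z_s=G^sK_a,\qquad|a|\leq\sum_{k\geq0}(1+C\epsilon)^k\frac{C\epsilon}{2^ks}\leq\frac{C\epsilon}s.
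\end{align*}
Therefore $\bar q^s=T_r\cdots T_s(q^s)=G^sK_a(x+w^s)$ satisfies \refeqn{align}, and $G^r=G_r$. For $s<r$, rescale $\bar q^s$ to diameter $s$, so that $\|G^s\|\asymp1$.
\end{proof}

\subsection{Error Reduction}

A chart controls the local errors only on average. Linearizing about it requires higher moments. These are obtained by replacing the estimate on any cell where it disagrees with that cell's own estimate.

\begin{prop}\label{prop:stop}
Consider nested partitions of $V$ as in the John--Nirenberg inequality, and unknown matrices $A_i^\circ\in\G$. Suppose that for each part $Y$, including $V$, matrices $A_i^Y\in\G$ are given with
\begin{align*}
\avg{d(A_i^Y,G_YA_i^\circ)}{Y}\leq\epsilon
\end{align*}
for some unknown $G_Y\in\G$, where $G_V=I$. Then one can compute $A_i\in\G$ such that $\theta_i=d(A_i,A_i^\circ)$ satisfies $\avg{\exp(\theta_i/(C\epsilon))}{V}\leq2$.
\end{prop}

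\begin{proof}
Start with $A=A^V$ and visit the other parts, parents before children. At $Y$, let $\Gamma_j=A_j(A_j^Y)^{-1}$, and choose $j\in Y$ to minimize $\Delta=\avg{d(A_i,\Gamma_jA_i^Y)}{Y}$. If $\Delta>10\epsilon$, \textit{reset} $A_i$ to $\Gamma_jA_i^Y$ on $Y$.

Fix any $G\in\G$, and let $m=\avg{d(A_i,GA_i^\circ)}{Y}$ just before the visit. Bi-invariance gives $\avg{d(\Gamma_i,GG_Y^{-1})}{Y}\leq m+\epsilon$. Averaging over $j$ yields $\Delta\leq2(m+\epsilon)$. If a reset occurs, then $G'=\Gamma_jG_Y$ satisfies
\begin{align}
m>4\epsilon,\qquad d(G,G')\leq m+\Delta+\epsilon\leq3(m+\epsilon),\label{eqn:reset}
\end{align}
and the new mean error on $Y$ relative to $G'A^\circ$ is at most $\epsilon$.

We claim that, for every $Y$ and $G$, the final mean error on $Y$ relative to $GA^\circ$ is at most six times its value just after the visit to $Y$. Argue by induction from the singletons upward. After that visit, $A$ changes in $Y$ only on the first descendants $Y'$ at which a reset occurs, and these are disjoint. Let $m'$ be the mean error on $Y'$ before its reset. By \refeqn{reset} and the induction hypothesis applied with $G'$, its final value is at most $3(m'+\epsilon)+6\epsilon\leq6m'$. Summing over $Y'$ proves the claim.

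For $Y=V$ and $G=I$, the claim gives $\avg{\theta_i}{V}\leq6\epsilon$. Just after the visit to any other $Y$, the mean error relative to $G'A^\circ$ is at most $11\epsilon$, whether or not a reset occurred. Since $|\theta_i-d(G',I)|\leq d(A_i,G'A_i^\circ)$, the final $\theta$ has mean oscillation at most $132\epsilon$ on every part. The John--Nirenberg inequality completes the proof.
\end{proof}

We now combine these steps with a convex program, which squares the error.

\begin{prop}\label{prop:improve}
Suppose that $\epsilon$-charts are given on all patches of radii $1,2,4,\ldots,r\leq r_*$. Let $M$ be regular on the positions of $W=P(o,\Lambda r)$, with its pole at least $4\sigma r$ away, and let points $\xi_i$ with $|\xi_i-M(p_i)|\leq\epsilon r$ be given on $W$. Put $\mu=0$ if $M$ is known to be a similarity and $\mu=1/r$ otherwise, and assume $\delta,\mu\leq\epsilon$. Then one can compute:
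\begin{enumerate}
\item[(i)] matrices $A_i\in\G$ on a set $V\supset P(o,\Lambda r/2)$ such that $\theta_i=d(A_i,DM(p_i)A_i^*)$ satisfies $\avg{\exp(\theta_i/(C\epsilon))}{V}\leq2$;
\item[(ii)] a $C\eta$-chart on $P(o,2r)$, where $\eta=\delta+\mu+\epsilon^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $x=M(p)$ and $A_i^\circ=DM(p_i)A_i^*$. From Propositions~\ref{prop:mob}(i) and~\ref{prop:local}(i),
\begin{align}
x_j-x_i=A_i^\circ y_{ij}+O(\delta+\mu),\qquad j\in\N_i.\label{eqn:ref}
\end{align}
Take the highest level $k$ with $\beta^k\leq r$ whose cells all have diameter at most $r$. Let $V$ be the union of its cells that meet $P(o,\Lambda r/2)$. There is a bounded number of these top cells. Each cell $Y$ at or below that level lies in a patch $P(o',s)$ with $o'\in Y$, $s\leq r$ a power of two, and $|Y|\geq cs^3$. For the top cells take $s=r$. Since $P(o',r+1)\subset W$, Proposition~\ref{prop:align} provides $\bar q^s$ on this patch.

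For $i\in Y$, let $A_i^Y$ minimize $\sum_{j\in\N_i}|\bar q_j^s-\bar q_i^s-Ay_{ij}|^2$ over $A\in\G$ with $1/C\leq\|A\|\leq C$. This is a Procrustes problem with a closed-form solution. For large $C$, the matrix $G^sA_i^\circ$ is admissible. As the $y_{ij}$ include a fat tetrahedron, \refeqn{align} and \refeqn{ref} give
\begin{align*}
d(A_i^Y,G^sA_i^\circ)\leq C(|\nabla v^s|_i+\delta+\mu),
\end{align*}
whose mean over $Y$ is $O(\epsilon)$. On the top cells $G^r=I+O(\epsilon)$, so their matrices together serve as $A^V$. Proposition~\ref{prop:stop} now shows (i).

Next, we set up the convex program. Clip the scale of each $A_i$ to a fixed interval $[1/C,C]$ containing all $\|A_i^\circ\|$. This does not increase $\theta_i$. Then $A_i=\exp(-H_i^\circ)A_i^\circ$ with $H_i^\circ\in\g$ and $\|H_i^\circ\|\leq C\min\{1,\theta_i\}$. Also $\avg{\theta_i^8}{V}\leq C\epsilon^8$ by (i). Find points $q_j$ with $q_o=0$, and matrices $H_i\in\g$, such that
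\begin{align}
\avg{\|H_i\|^8}{V}\leq(C_1\epsilon)^8,\qquad\avg{\max_{j\in\N_i}|\zeta_{ij}|^4}{V}\leq(C_1\eta)^4,\qquad\zeta_{ij}=q_j-q_i-(I+H_i)A_iy_{ij}.\label{eqn:convex}
\end{align}
Translate so that $x_o=0$, and put $w=q-x$ and $B_i=H_i-H_i^\circ\in\g$. For any $q$ and $H$, expanding the exponential and using \refeqn{ref} gives
\begin{align}
w_j-w_i-B_i(x_j-x_i)=\zeta_{ij}+O\big(\theta_i^2+\theta_i\|H_i\|+(\delta+\mu)(1+\|H_i\|)\big).\label{eqn:expand}
\end{align}
The left side vanishes at $(q,H)=(x,H^\circ)$. For large $C_1$, the convex set \refeqn{convex} therefore contains a ball of radius $c\eta$ about that point, and the ellipsoid method finds a solution in polynomial time. For any solution, let $\varrho_i$ be the largest norm of the left side of \refeqn{expand} over $j\in\N_i$. H\"older's inequality yields
\begin{align}
\avg{\varrho_i^4}{V}\leq C\eta^4,\qquad\max_i\varrho_i\leq C\eta r^{3/4}.\label{eqn:res}
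\end{align}

We now interpolate $w$. Let $U=U(p_o,\kappa\rho(2r+2))$. For $i\in P(o,2r)$, it contains $U_i=U(p_i,2\kappa\rho)$, which contains the positions of $\N_i$. By \refeqn{hop}, we can fix $\Lambda$ so that every spacecraft within $2\kappa$ of $U$ belongs to $P(o,\Lambda r/2)$. The map $M$ is bi-Lipschitz on $U$, because it is a similarity or else $r\geq1/\epsilon$ is large. Normalize the functions $\max\{0,2\kappa-|z-p_i|\}$ to a partition of unity $\phi_i$ on $U$, and define on $M(U)$
\begin{align*}
v(z)=\sum_i\phi_i(M^{-1}z)\,v_i(z),\qquad v_i(z)=w_i+B_i(z-x_i).
\end{align*}
If $\phi_i$ and $\phi_j$ overlap, then $v_i$ and $v_j$ both approximate $w$ on a fat tetrahedron in $\N_i\cap\N_j$. It stays fat under $M$, since $\mu$ is small. So their values near $x_i$ and their derivatives differ by $O(\varrho_i+\varrho_j)$. Let $\varrho_i^+$ be the maximum of $\varrho_j$ over $j\in V$ with $|p_j-p_i|\leq4\kappa$. It follows that $\|Dv-B_i\|\leq C\varrho_i^+$ wherever $\phi_i\circ M^{-1}>0$, and that $|v(x_i)-w_i|\leq\varrho_i^+$ for $p_i\in U$.

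By \refeqn{res} and \refeqn{korn}, there is a field $k$ with $\|D(v-k)\|_{L^4(M(U))}\leq C\eta r^{3/4}$. Choose its constant term so that $k(0)=v(0)$. Apply Morrey's inequality on $M(U)$, and on the sets $M(U_i)$, which have bounded overlap. With \refeqn{res}, this gives
\begin{align}
\|w-k(x)\|_{P(o,2r)}\leq C\eta.\label{eqn:wk}
\end{align}
Moreover, $\|Dv\|_{L^4}\leq C\epsilon r^{3/4}$ by \refeqn{convex} and \refeqn{res}, and the same holds for $Dk$. Since $k$ is quadratic, $r^{-1}|k|+\|Dk\|+r\|D^2k\|\leq C\epsilon$ on $B(0,Cr)$. The time-one flow $Z$ of $k$ is thus a M\"obius map with
\begin{align*}
r^{-1}|Z-\mathrm{id}-k|+\|D(Z-\mathrm{id}-k)\|\leq C\epsilon^2\quad\text{on }B(0,Cr).
\end{align*}
With \refeqn{wk}, we obtain $\|q-ZM(p)\|_{P(o,2r)}\leq C\eta$. The map $ZM$ is regular. Its pole is at least $2\sigma r$ away, because $M$ sends the $2\sigma r$-neighborhood of the positions into $B(0,Cr)$, where $Z$ is finite. Proposition~\ref{prop:mob}(ii), applied to $(ZM)^{-1}$, shows (ii).
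\end{proof}

\section{Relative Attitude Tracking for $n$ Spacecraft}

\subsection{Calibration of the Formation}

The preceding steps are used twice. They first carry a fixed accuracy up to the scale of the whole formation. The beacons are then used to improve it to the accuracy of the sensors.

\begin{prop}\label{prop:cal}
There is $\delta_0=\delta_0(\kappa,\rho)>0$ with the following property. Under Assumptions~\ref{as:solid}--\ref{as:meas} with $0<\delta\leq\delta_0$, rotations $\bar R_i$ can be computed from the LOS at $t=0$, in time polynomial in $n$ and $1/\delta$, such that for some $G_0\in\SO$,
\begin{align}
\frac1n\sum_i\exp\frac{\|\bar R_i-G_0R_i(0)\|}{C\delta}\leq2.\label{eqn:cal}
\end{align}
\end{prop}

\begin{proof}
Suppose that $\epsilon$-charts are known on all patches of radius at most $r$, with $\delta,1/r\leq\epsilon$. Apply Proposition~\ref{prop:merge}, and then Proposition~\ref{prop:improve} with $C\epsilon$ in place of $\epsilon$. This gives charts on all patches of radius $2r$, with accuracy
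\begin{align}
C_2(\delta+1/r+\epsilon^2).\label{eqn:rec}
\end{align}
Take $C_2\geq1$ large enough to serve also in \refeqn{rec2} below. Choose $\epsilon_1\leq1/(3C_2)$ below all thresholds of Section~\ref{sec:local}, and then a power of two $r_0\geq3C_2/\epsilon_1$. For $r\leq r_0$, propagating Proposition~\ref{prop:local}(i),(ii) along shortest paths from the center gives charts of accuracy $C(r_0)\delta$, with $F$ a similarity. Choose $\delta_0$ so that $C(r_0)\delta_0\leq\epsilon_1$ and $3C_2\delta_0\leq\epsilon_1$. By \refeqn{rec} and induction on the radius, we obtain $\epsilon_1$-charts on all patches of radii $1,2,4,\ldots,r_*$.

Now suppose that $\epsilon$-charts are known on all these patches, with $\delta\leq\epsilon\leq\epsilon_1$. Let $q=F(p+w)$ be a chart of radius $r_*$, and take $z_b$ and $S$ from Proposition~\ref{prop:local}(iii). Search for a M\"obius map $N$ with $|N(q_b)-z_b|\leq C\epsilon r_*$ at the four beacons. One solution is $SF^{-1}$. For any solution, Assumption~\ref{as:beacon} and Proposition~\ref{prop:mob}(iii), applied to $S^{-1}NF$, give
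\begin{align}
|N(q_i)-S(p_i)|\leq C\epsilon r_*\qquad\text{for all }i\in\N.\label{eqn:gauge}
\end{align}
Apply Proposition~\ref{prop:align} at every center, with radius $r_*$ and $M=S$. For each $o$ and $r$, its output at $s=\min\{\Lambda r,r_*\}$ is within $C\epsilon r$ of a regular similarity image of $p$ on $P(o,\Lambda r)$. So Proposition~\ref{prop:improve} applies with $\mu=0$. After restriction, every patch has a new chart with accuracy
\begin{align}
C_2(\delta+\epsilon^2)\leq C_2\delta+\epsilon/3.\label{eqn:rec2}
\end{align}
This stays between $\delta$ and $\epsilon_1$, and it falls below $2C_2\delta$ after $O(\log(1/\delta))$ rounds.

Finally, form \refeqn{gauge} once more, and use Proposition~\ref{prop:improve}(i) with $r=r_*$ and $M=S$, so that $V=\N$. Let $\bar R_i$ and $G_0$ be the rotation parts of $A_i$ and $DS$. This shows \refeqn{cal}.

Each round treats $O(n\log n)$ patches. Each patch requires polynomially many operations, grid searches over at most $\delta^{-C}$ candidates, and one convex program of size $O(n)$.
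\end{proof}

\subsection{Tracking Control}

After the calibration, spacecraft $i$ stores the constant vectors $\bar s_{ij}=\bar R_i\tilde b_{ij}(0)$, and uses its neighbors as if they were catalogued stars. Large initial errors are handled by shifting the command, as in~\cite{LeeCha17}. Choose a $C^1$, piecewise smooth curve $R_i^c$, with angular velocity $\Omega_i^c$, such that
\begin{align*}
R_i^c(0)=\bar R_i,\qquad\Omega_i^c(0)=\tilde\Omega_i(0),\qquad R_i^c(t)=R_i^d(t)\ \text{ for }t\geq1,\qquad|\Omega_i^c|\leq C .
\end{align*}
Such a curve exists by Assumption~\ref{as:bound} and the compactness of $\SO$.

\begin{prop}\label{prop:main}
Consider \refeqn{dyn} under Assumptions~\ref{as:solid}--\ref{as:bound}. For positive gains $k_b,k_\Omega$, let
\begin{align}
u_i=-k_b\sum_{j\in\N_i\setminus\{i\}}\tilde b_{ij}\times(R_i^c)^\T\bar s_{ij}-k_\Omega(\tilde\Omega_i-\Omega_i^c)+\hat\Omega_i^cJ_i\tilde\Omega_i+J_i\dot\Omega_i^c.\label{eqn:u}
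\end{align}
There are positive constants $\delta_1,C$, independent of $n$, such that the following properties hold for $0<\delta\leq\delta_1$, all initial attitudes, and all admissible measurement errors.
\begin{enumerate}
\item[(i)] There are numbers $\theta_i\geq0$ with $\frac1n\sum_i\exp(\theta_i/(C\delta))\leq2$ such that
\begin{align*}
\|Q_{ij}(t)-Q_{ij}^d(t)\|\leq\theta_i+\theta_j\qquad\text{for all }i,j\in\N,\ t\geq1.
\end{align*}
\item[(ii)] $E_{\rm rms}(t)\leq C\delta$ and $E_{\max}(t)\leq C\min\{1,\delta\log n\}$ for all $t\geq1$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $i$. Let $X_i=\bar R_iR_i(0)^\T$, so that $|\bar s_{ij}-X_is_{ij}|\leq\delta$. Define $b_{ij}^c=(R_i^c)^\T X_is_{ij}$ and
\begin{align*}
\Psi=k_b\sum_j(1-b_{ij}\cdot b_{ij}^c),\qquad e=k_b\sum_jb_{ij}\times b_{ij}^c,\qquad e_\Omega=\Omega_i-\Omega_i^c.
\end{align*}
We have $\dot b_{ij}=b_{ij}\times\Omega_i$ and $\dot b_{ij}^c=b_{ij}^c\times\Omega_i^c$. With \refeqn{dyn} and \refeqn{u}, these give
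\begin{gather*}
\dot\Psi=e\cdot e_\Omega,\qquad\dot e=e\times\Omega_i^c+k_b\sum_j(b_{ij}\times e_\Omega)\times b_{ij}^c,\\
J_i\dot e_\Omega=-e_\Omega\times J_i\Omega_i-e-k_\Omega e_\Omega+O(\delta).
\end{gather*}
Write $X_iR_i=R_i^c\exp\hat\nu$. Then $e=k_b\sum_j(I-b_{ij}^c(b_{ij}^c)^\T)\nu+O(|\nu|^2)$. The matrix here is uniformly positive definite, because $\N_i$ contains a fat tetrahedron. So $\Psi\asymp|e|^2\asymp|\nu|^2$ while $|\nu|\leq c$.

Let $\mathcal V=\Psi+\frac12e_\Omega\cdot J_ie_\Omega+\gamma e\cdot J_ie_\Omega$. Since $e$ and $\Omega_i^c$ are bounded,
\begin{align*}
\dot{\mathcal V}\leq-(k_\Omega-C\gamma)|e_\Omega|^2-\gamma|e|^2+C\gamma|e||e_\Omega|+C\delta(|e|+|e_\Omega|).
\end{align*}
For a small constant $\gamma>0$, we obtain $\mathcal V\asymp|\nu|^2+|e_\Omega|^2$ and $\dot{\mathcal V}\leq-c\mathcal V+C\delta^2$ while $|\nu|\leq c$. Initially $\nu=0$ and $|e_\Omega|\leq\delta$. For small $\delta$ the solution never leaves this region, and $\|X_iR_i(t)-R_i^c(t)\|\leq C\delta$ for all $t\geq0$. Hence, for $t\geq1$,
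\begin{align*}
\|G_0R_i(t)-R_i^d(t)\|\leq\|\bar R_i-G_0R_i(0)\|+C\delta\triangleq\theta_i.
\end{align*}
As $Q_{ij}=(G_0R_j)^\T(G_0R_i)$, property (i) follows from \refeqn{cal} after enlarging $C$. It implies $\frac1n\sum\theta_i^2\leq C\delta^2$ and $\theta_i\leq C\delta\log(2n)$. Since $E_{\max}\leq2$ always, this shows (ii).
\end{proof}

In particular, the fraction of pairs with error above $\lambda\delta$ decays exponentially in $\lambda$, uniformly in $n$. The input \refeqn{u} uses only on-board measurements, so no communication is needed after the calibration.

\section{Worst-Case Examples}

We finish by showing that Proposition~\ref{prop:main}(ii) is sharp, and that it fails without the beacons, the LOS, or the third dimension. Call $f:\Re^3\to\Re^3$ \textit{mild} if $f-\mathrm{id}$ is $\frac1{10}$-Lipschitz. A formation has \textit{margin} if all of its mild images satisfy Assumptions~\ref{as:solid}--\ref{as:beacon} with the same neighbors and beacons. An example is $2\mathbb Z^3\cap B(0,L)$ for large $L$, with $\kappa=5$, neighbors within $30\kappa^3$, $\rho=40\kappa^3$, and beacons near the vertices of an inscribed regular tetrahedron.

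Consider any deterministic causal controller, possibly centralized. Let $\bar E_{\rm rms}$ and $\bar E_{\max}$ be the suprema of $\limsup_{t\to\infty}E_{\rm rms}$ and $\limsup_{t\to\infty}E_{\max}$, taken over the mild images of a given formation, the initial attitudes, and the admissible measurement errors.

\begin{prop}\label{prop:low}
Let $0<\delta\leq1$, and fix a formation with margin and any commands. The following properties hold even if the angular velocities are measured exactly.
\begin{enumerate}
\item[(i)] $\bar E_{\rm rms}\geq c\delta$ and $\bar E_{\max}\geq c\min\{1,\delta\log n\}$.
\item[(ii)] Without the long-range links, $\bar E_{\rm rms}\geq c\min\{1,\delta n^{1/3}\}$.
\item[(iii)] If each measurement of $b_{ij}$ is replaced by a measurement of $Q_{ij}$ with error at most $\delta$, then $\bar E_{\rm rms}\geq c\min\{1,\delta n^{1/3}\}$.
\item[(iv)] Suppose instead that the positions are $1$-separated and $\kappa$-dense in a flat disc of radius $L$, and that all links, except those among four spacecraft, have length at most $2\rho$. Then $\bar E_{\rm rms}\geq c\min\{1,\delta n^{1/2}\}$.
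\end{enumerate}
\end{prop}

\begin{proof}
Compare the formation $(p_i,R_i)$ with $(f(p_i),X_iR_i)$, for a mild $f$ and constant $X_i\in\SO$. Let $s_{ij}'$ be the directions in the second one. Suppose that
\begin{align}
|X_i^\T s_{ij}'-s_{ij}|\leq\delta\quad\text{on every link}.\label{eqn:same}
\end{align}
Then the exact measurements of the first formation are admissible for the second. The torques and angular velocities coincide, so the attitudes remain $R_i(t)$ and $X_iR_i(t)$. The two values of $Q_{ij}$ differ by $\|X_i-X_j\|$ at all times. Therefore $\bar E_{\rm rms}$ and $\bar E_{\max}$ are at least half of the RMS and half of the maximum of $\|X_i-X_j\|$, respectively.

Let $e_3=[0,0,1]^\T$. Take $f=\mathrm{id}$, with $X_i=\exp(\delta\hat e_3)$ for $\lfloor n/2\rfloor$ of the spacecraft and $X_i=I$ for the rest. This gives $\bar E_{\max}\geq\bar E_{\rm rms}\geq c\delta$ in all four settings. So we may assume that $L$ is large. Below, $c_1$ is a small constant.

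For the rest of (i), we use a logarithmic spiral, as in~\cite{Joh61}. Place the origin at a spacecraft that is at least $r_1=cL$ away from all beacons. Define
\begin{align*}
\psi(t)=c_1\min\Big\{1,\ \delta\log^+\frac{r_1}{\max\{t,1\}}\Big\},\qquad X(x)=\exp(\psi(|x|)\hat e_3),\qquad f(x)=X(x)x,
\end{align*}
and $X_i=X(p_i)$. Then $X$ is $c_1\delta$-Lipschitz, $\|Df-X\|\leq c_1\delta$, and $\|X-I\|\leq c_1$. So $f$ is mild, and integrating $Df$ along each short link gives \refeqn{same}. The beacons are unchanged. The spacecraft at the origin is rotated by $c_1\min\{1,\delta\log r_1\}$, which shows (i).

For (ii), place the origin at a spacecraft, and let $f=K_a$ on $B(0,2\kappa L)$ with $|a|=c_1\min\{\delta,1/L\}$. There $\|Df-I\|\leq Cc_1$ and $\|D^2f\|\leq Cc_1\delta$. By Kirszbraun's theorem, $f$ has a mild extension. Condition \refeqn{same} holds with $X_i$ equal to the rotation part of $Df(p_i)$. Since $X_i=I+2(p_ia^\T-ap_i^\T)+O(|a|^2L^2)$,
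\begin{align*}
\|X_i-X_j\|\geq2|a\times(p_i-p_j)|-C|a|^2L^2 .
\end{align*}
A cylinder of radius $cL$ contains at most half of the spacecraft. So the right side is at least $c|a|L$ for half of the pairs, which shows (ii).

For (iii), condition \refeqn{same} is replaced by $\|X_i-X_j\|\leq\delta$ on every link. Let $h_i$ be the graph distance from $i$ to the nearest beacon. Take $f=\mathrm{id}$ and $X_i=\exp(\min\{\delta/2,1/r_*\}h_i\hat e_3)$. For a small $c$, half of the spacecraft have $h_i\geq cL$, and a fixed fraction have $h_i\leq cL/2$. This shows (iii).

For (iv), use polar coordinates $(t,\varphi)$ about the center of a subdisc of radius $r_1=cL$ that avoids the four spacecraft. Let $\psi(t)=\epsilon\chi(t/r_1)$, where $\epsilon=c_1\min\{1,\delta L\}$, and $\chi$ is a fixed smooth function supported in $(\frac14,1)$ and equal to one on $[\frac12,\frac34]$. Map the plane by $f=(g(t)\cos\varphi,\,g(t)\sin\varphi,\,z(t))$, where
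\begin{align*}
g'=\frac gt\cos\psi,\qquad z'=\frac gt\sin\psi,\qquad g(t)=t,\ z(t)=0\ \text{ for }t\geq r_1.
\end{align*}
On the plane, $Df=(g/t)X$, where $X$ turns the radial direction toward $e_3$ by the angle $\psi$. We have $g/t=1+O(\epsilon^2)$, and both $g/t$ and $X$ are $C\epsilon/L$-Lipschitz. So $f$ has a mild extension, and \refeqn{same} holds with $X_i=X(p_i)$. A fixed fraction of the spacecraft have $\psi=\epsilon$, and a fixed fraction have $\psi=0$. This shows (iv).
\end{proof}

\end{document}
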